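# Sparsity and Conditioning of Null Space Free Bases for the Discrete Single-Curl Operator on Cubic Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The null space free method for three-dimensional Maxwell eigenvalue problems uses orthonormal bases of the ranges of Yee's single-curl matrix and its adjoint. These bases are dense and are applied by the fast Fourier transform (FFT). This article asks how sparse a replacement can be. Take a cubic grid with $n=N^3$ cells and a Bloch vector outside the reciprocal lattice. We prove that every matrix $Z$ whose columns span either range satisfies $\operatorname{nnz}(Z)\,\kappa(Z)^2=\Omega(n\log n)$, where nnz counts nonzero entries and $\kappa$ is the condition number. When $N$ is a power of two, we construct matching bases. For each $\delta>0$, the sparsest basis with condition number at most $K$ has
$$\Theta\big(n+n\log n/K^2\big)$$
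nonzeros, uniformly in $K\ge1+\delta$. The formula fails at $K=1$: every orthonormal basis has $\Omega(n\log^2n/\log\log n)$ nonzeros, which exceeds the cost of the FFT. The same results hold for the two null spaces. The lower bounds count the entries of the basis and do not restrict algorithms that apply it in factored form.

## 1. Introduction

The choice of a basis for the range of the discrete curl governs the cost of null space free band structure computations. In a periodic complex medium, the source-free Maxwell equations are
$$\nabla\times E=\imath\omega(\mu H+\zeta E),\qquad \nabla\times H=-\imath\omega(\varepsilon E+\xi H),$$
with quasi-periodic conditions given by a Bloch vector $2\pi\mathbf k$. On a grid with $n$ cells, Yee's scheme gives the generalized eigenvalue problem
$$\mathcal Cx=\omega\mathcal Mx,\qquad 
\mathcal C=\begin{bmatrix}0&\imath C^*\\-\imath C&0\end{bmatrix},\qquad 
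\mathcal M=\begin{bmatrix}\varepsilon_d&\xi_d\\ \zeta_d&\mu_d\end{bmatrix},\tag{1.1}$$
where $C$ is the $3n\times3n$ single-curl matrix. The null space of $\mathcal C$ has dimension $2n$, and it obstructs the computation of the smallest positive eigenvalues.

Chern, Hsieh, Huang, Lin and Wang [4] removed this null space with an explicit singular value decomposition (SVD) $C=P_r\Sigma_rQ_r^*$. For positive definite $\mathcal M$, they obtained a Hermitian definite pencil of order $4n$. The approach has since been extended to all Bravais lattices [7] and used to study strongly chiral media [12]. Its inner linear systems are well conditioned because $P_r$ and $Q_r$ have orthonormal columns. Each product with these dense matrices costs $O(n\log n)$ operations by the FFT.

The reduction works with any bases of the two ranges (Section 5). One may therefore hope for bases that are as sparse as $C$ and still uniformly well conditioned. We show that there are none, and we determine how close one can come.

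Sparse null space bases have been studied since Coleman and Pothen [6], and tree–cotree methods are a standard way to construct them [2]. For planar square grids, cycle bases that come from a spanning tree are known to need $\Omega(n\log n)$ nonzeros [1, 8]. That bound does not involve conditioning, and it fails for general bases, since the faces form a basis of linear size. Well-conditioned bases are supplied by the divergence-free wavelets of Lemarié-Rieusset [10]; see also [16]. Written out on a grid, such wavelets have $O(n\log n)$ nonzeros. Lemarié-Rieusset also proved a nonexistence theorem for compactly supported orthonormal divergence-free wavelets [11]. Le Borne and Cook [9] computed approximate, data-sparse, well-conditioned bases by hierarchical matrix arithmetic. We know of no earlier lower bound that relates the sparsity of an arbitrary basis of these spaces to its conditioning.

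Our results concern the simple cubic lattice, a grid with $n=N^3$ cells, and $\mathbf k\notin\mathbb Z^3$. They hold for the ranges and null spaces of both $C$ and $C^*$.

- Every spanning matrix $Z$ satisfies $\operatorname{nnz}(Z)\kappa(Z)^2=\Omega(n\log n)$ (Theorem 3.2). No locality or multilevel structure is assumed, and redundant columns are allowed. The proof uses a lattice version of an $L^1$ inequality of Bourgain–Brezis type [3] due to Maz'ya [13].

- Every orthonormal basis has $\Omega(n\log^2n/\log\log n)$ nonzeros (Theorem 3.4). The proof finds a superconcentrator on each grid line.

- If $N$ is a power of two and $K\ge1+\delta$, there is a basis with condition number at most $K$ and $O_\delta(n+n\log n/K^2)$ nonzeros, and this is optimal (Theorem 4.4). The case of bounded $K$ rests on known wavelet ideas. The new step places the coarse wavelets on a sparse network of grid lines or planes.

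- If $N$ is a power of two and $\mathcal M$ is positive definite, (1.1) has a null space free form whose basis has $O(n)$ nonzeros and whose inner systems have condition number $O(\kappa(\mathcal M)\log n)$. For bounded $\kappa(\mathcal M)$, the order $\log n$ is the best possible with $O(n)$ nonzeros (Theorem 5.1).

Section 2 describes the four subspaces. Section 3 proves the lower bounds, and Section 4 constructs the bases. Section 5 returns to the eigenvalue problem, and Section 6 concludes. A one-dimensional stability lemma is proved in the appendix.

We write $\imath=\sqrt{-1}$, use $*$ for the conjugate transpose, and use $\|\cdot\|$ for the Euclidean and spectral norms. The condition number $\kappa(Z)$ is the ratio of the largest to the smallest *nonzero* singular value. A *basis* of a subspace is a matrix of full column rank with that range. The relations $\lesssim$ and $\asymp$ hide absolute constants, which in particular do not depend on $N$ or $\mathbf k$.

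## 2. The four subspaces of the discrete single-curl operator

Fix $\mathbf k\in\mathbb R^3\setminus\mathbb Z^3$ and put $\tau_\ell=e^{\imath2\pi k_\ell}$. A *grid function of period $M$* is a function $u$ on $\mathbb Z^3$ with $u(x+Me_\ell)=\tau_\ell u(x)$ for $\ell=1,2,3$. We identify it with its values on $\{0,\dots,M-1\}^3$. The mesh length affects neither sparsity nor conditioning, so we omit it and set
$$(C_\ell u)(x)=u(x+e_\ell)-u(x).$$
The discrete curl, gradient, divergence and Laplacian are
$$C=\begin{bmatrix}0&-C_3&C_2\\C_3&0&-C_1\\-C_2&C_1&0\end{bmatrix},\quad 
G=\begin{bmatrix}C_1\\C_2\\C_3\end{bmatrix},\quad 
D=\begin{bmatrix}C_1&C_2&C_3\end{bmatrix},\quad \Delta=G^*G.$$
The same symbols are used for every period. The period is $N$ unless stated otherwise.

As in [4], plane waves diagonalize the $C_\ell$ simultaneously, with eigenvalues $\lambda_\ell=e^{\imath2\pi(j_\ell+k_\ell)/M}-1$. The vector $\lambda$ never vanishes, because $\mathbf k\notin\mathbb Z^3$. On each plane wave, $C$ is the cross product with $\lambda$. Hence $\Delta$ is positive definite, and for every period $M\ge1$,
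$$V^1_M:=\ker C=\operatorname{range}G,\qquad V^2_M:=\operatorname{range}C=\ker D,\qquad \dim V^p_M=pM^3.\tag{2.1}$$
Their orthogonal complements are $\operatorname{range}C^*=\ker G^*$ and $\ker C^*=\operatorname{range}D^*$. For $M=N$, we call these *the four subspaces* of $C$.

The map $(\mathcal Ju)(x)=\overline{u(-x)}$ preserves the quasi-periodic conditions and satisfies $\mathcal JC_\ell\mathcal J=C_\ell^*$. Applied to each component, it exchanges $\operatorname{range}G$ with $\operatorname{range}D^*$, and $\ker D$ with $\ker G^*$. Applied to the columns of a matrix, it preserves the column norms, the singular values and the number of nonzeros. It therefore suffices to prove the lower bounds for $\operatorname{range}G$ and $\ker G^*$, and the upper bounds for $V^1_N$ and $V^2_N$.

## 3. Lower bounds on the number of nonzeros

### 3.1. Bases with a given condition number

We construct a matrix with bounded entries that is semidefinite on each of $\ker G^*$ and $\operatorname{range}G$, with a trace of order $n\log n$ on each. The model is Maz'ya's inequality [13, Theorem 3], which bounds
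$$\big|\,\|g\|_{\dot H^{-3/2}}^2-3\|\operatorname{div}g\|_{\dot H^{-5/2}}^2\big|$$
by a multiple of $\|g\|_{L^1}^2$ for smooth, compactly supported fields of mean zero on $\mathbb R^3$. We borrow the cancellation produced by the factor $3$ and prove the lattice statement directly.

**Lemma 3.1.** *Let $q\ge1$ be an integer with $2^{q+1}\le N$. There is a Hermitian matrix $\Xi$ of order $3n$ with the following properties.*

1. *Its entries have modulus at most $88$, and $\|\Xi\|\le2112\cdot8^q$.*
2. *The spaces $\ker G^*$ and $\operatorname{range}G$ are invariant under $\Xi$. The restrictions of $\Xi$ to the first and of $-\Xi$ to the second are positive semidefinite, and each has trace at least $16nq/3$.*

*Proof.* Let $L$ run over $1,2,4,\dots,2^{q-1}$. On $\mathbb Z$, let $b_L$ equal $1/L$ on $\{0,\dots,L-1\}$ and zero elsewhere. Its convolution with its reflection is $t_L(x)=(L-|x|)_+/L^2$. Let $\varphi_L$ be the convolution of $t_L$ with itself. Then $\varphi_L$ is even, vanishes for $|x|>2L-2$, and has a nonnegative Fourier transform.

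The function $\varphi_L$ is a convolution of four boxes. Each box has $\ell^1$ norm $1$ and maximum $1/L$, and its difference has $\ell^1$ norm $2/L$. Placing each difference on a separate box shows that differences of $\varphi_L$ of order $m\le3$ are bounded by $2^mL^{-1-m}$. Thus
$$\text{differences of order }m\le3\text{ of }\varphi_L(x_1)\varphi_L(x_2)\varphi_L(x_3)\text{ are bounded by }2^mL^{-3-m}.\tag{3.1}$$
Let $\Phi_L$ denote convolution with this product. It is positive semidefinite and is diagonalized by plane waves. Define
$$T=\sum_LL^5\Delta\Phi_L,\qquad \Xi=\sum_LL^5\,(I_3\otimes\Delta-3GG^*)(I_3\otimes\Phi_L).$$
Each block of $\Xi$ is a convolution whose kernel is supported in $|x|_\infty\le2^q-1<N/2$. Hence each nonzero matrix entry is a single kernel value multiplied by a phase.

Let $f_L$ be the kernel of one block of the term with index $L$. The first diagonal block is
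$$L^5(C_2C_2^*+C_3C_3^*-2C_1C_1^*)\Phi_L,$$
and the other two are similar. In these blocks $f_L(0)=0$ by symmetry. An off-diagonal block is $-3L^5C_iC_j^*\Phi_L$. Since $\varphi_L$ is even, $\varphi_L(1)-\varphi_L(0)$ is half of a second difference. In these blocks, therefore,
$$|f_L(0)|=3L^5\big(\varphi_L(1)-\varphi_L(0)\big)^2\varphi_L(0)\le12/L^2 .$$
In both cases, (3.1) shows that $|f_L|\le16$ and that $f_L$ changes by at most $32/L$ between neighboring points. Consequently,
$$|f_L(x)|\le\min\{16,\ 32(|x|_1+1)/L\}.$$
Moreover, $f_L(x)=0$ unless $|x|_1+1\le6L$. Summing over $L$ gives
$$\sum_L|f_L(x)|\le\sum_{m\ge0}\min\{16,\ 192\cdot2^{-m}\}=88 .$$
Each row of $\Xi$ has at most $3\cdot 8^{q+1}$ nonzeros, which gives the norm bound.

On $\ker G^*$, the matrix $\Xi$ agrees with $I_3\otimes T$. Also, $\Xi G=-2GT$. The space $\ker G^*$ has two dimensions for each frequency, and $\operatorname{range}G$ has one. Both restrictions in part 2 are therefore positive semidefinite with trace $2\operatorname{tr}T$. Finally,
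$$2\varphi_L(0)-2\varphi_L(1)=\sum_x\big(t_L(x+1)-t_L(x)\big)^2=\frac2{L^3},\qquad 
\varphi_L(0)=\sum_xt_L(x)^2\ge\frac2{3L}.$$
Hence
$$\operatorname{tr}(L^5\Delta\Phi_L)=3nL^5\big(2\varphi_L(0)-2\varphi_L(1)\big)\varphi_L(0)^2\ge\frac{8n}3$$
for each of the $q$ values of $L$. ∎

**Theorem 3.2 (Sparsity against conditioning).** *Let $N\ge4$ and $\mathbf k\notin\mathbb Z^3$, and let $V$ be one of the four subspaces of $C$. Every matrix $Z$ with range $V$ satisfies*
$$\operatorname{nnz}(Z)\,\kappa(Z)^2\ge\frac n{17}\big(\lfloor\log_2N\rfloor-1\big).\tag{3.2}$$
*Suppose instead that the columns of $Z$ lie in $V$ and have norm at most one, and that at least $\dim V-m$ singular values of $Z$ are at least $\sigma>0$, where $m\ge1$. Then*
$$\operatorname{nnz}(Z)\ge\frac{\sigma^2n}{17}\Big(\frac13\log_2\frac nm-5\Big).\tag{3.3}$$

*Proof.* We may take $V=\ker G^*$ or $V=\operatorname{range}G$. Let $\Xi_V$ be the positive semidefinite restriction of $\pm\Xi$ to $V$, and let $z_j$ be the columns of $Z$. By Lemma 3.1 and the Cauchy–Schwarz inequality,
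$$\operatorname{tr}(\Xi_VZZ^*)=\sum_j|z_j^*\Xi z_j|\le88\sum_j\|z_j\|_1^2\le88\operatorname{nnz}(Z)\max_j\|z_j\|^2.\tag{3.4}$$

For (3.2), take $q=\lfloor\log_2N\rfloor-1$. If $\sigma_{\min}$ is the smallest nonzero singular value of $Z$, then the left side of (3.4) is at least $16nq\sigma_{\min}^2/3$. Since $\|z_j\|\le\|Z\|$ and $16/(3\cdot88)>1/17$, the bound follows.

For (3.3), take $q=\lfloor\frac13\log_2(n/m)\rfloor-3$. If $q<1$, there is nothing to prove. Otherwise, on $V$ we have $ZZ^*\succeq\sigma^2(I-\Pi')$ for an orthogonal projector $\Pi'$ of rank at most $m$. Also,
$$m\|\Xi\|\le2112n/512<16n/3.$$
The left side of (3.4) is thus at least $16\sigma^2n(q-1)/3$, which gives (3.3). ∎

By (3.3), the order $n\log n$ persists if $n^{1-\eta}$ small singular values are disregarded, for any fixed $\eta>0$. The obstruction therefore cannot be removed by deflating a few outliers.

### 3.2. Orthonormal bases

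If $Z$ has orthonormal columns, then $ZZ^*$ is an exact factorization of an orthogonal projector. We show that the entries of this projector along a single grid line already force many nonzeros. The passage from ranks of submatrices to disjoint paths is Valiant's method [17]. We use Menger's theorem and the following two published results.

*Descartes' rule for exponential sums* [14, Part V]. Let $\alpha_1<\dots<\alpha_m$, and let $c_1,\dots,c_m$ be real and not all zero. The number of real zeros of $\sum_jc_je^{\alpha_js}$ is at most the number of sign changes in $c_1,\dots,c_m$, with zero terms omitted.

*The bound of Radhakrishnan and Ta-Shma* [15]. Consider a directed graph with $m$ inputs, $m$ outputs and one middle layer. It is a *superconcentrator* if, for every $r$, any $r$ inputs are joined to any $r$ outputs by $r$ vertex-disjoint paths. Such a graph has $\Omega(m\log^2m/\log\log m)$ edges.

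Let $\Pi=G\Delta^{-1}G^*$, the orthogonal projector onto $\operatorname{range}G$, and put $N'=\lfloor N/2\rfloor$. Fix $x_1$ and $x_2$. Write $\Pi(s,t)$ for the entry of $\Pi$ between the third components at $(x_1,x_2,s)$ and $(x_1,x_2,t)$.

**Lemma 3.3.** *Let $X\subset\{N',\dots,2N'-1\}$ and $Y\subset\{0,\dots,N'-1\}$ have $r$ elements each. Then the matrix $[\operatorname{Re}\Pi(s,t)]_{s\in X,\,t\in Y}$ has rank at least $r-2$.*

*Proof.* We may assume $r\ge3$. The third diagonal block of $\Pi$ is $I-(C_1^*C_1+C_2^*C_2)\Delta^{-1}$. Expand in plane waves in the first two variables. The corresponding eigenvalues of $C_1^*C_1+C_2^*C_2$ are
$$\nu=4\sin^2\frac{\pi(j_1+k_1)}N+4\sin^2\frac{\pi(j_2+k_2)}N,\qquad 0\le j_1,j_2<N.$$
They take at least $N'$ distinct positive values. Indeed, we may fix $j_2$ so that the second term is positive, and the first term takes each value at most twice.

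For $\nu>0$, define $a>0$ by $2\cosh a=2+\nu$. The Green function of $\nu+C_3^*C_3$ on $\mathbb Z$ is $e^{-a|x|}/(2\sinh a)$. Summing its quasi-periodic images gives, for $0<s-t<N$,
$$-\Pi(s,t)=\frac1{N^2}\sum_{\nu>0}\frac{\nu}{2\sinh a}\left[\frac{e^{-a(s-t)}}{1-\bar\tau_3e^{-aN}}+\frac{\tau_3e^{-aN}e^{a(s-t)}}{1-\tau_3e^{-aN}}\right],$$
where the $\nu$ are counted with multiplicity. Taking real parts and collecting equal exponents, we obtain
$$-\operatorname{Re}\Pi(s,t)=\sum_\alpha c(\alpha)e^{\alpha(s-t)},$$
where $\alpha$ runs over the distinct numbers $\pm a$. For $\alpha<0$, the coefficient $c(\alpha)$ is positive. For $\alpha>0$, it has the sign of $\operatorname{Re}\tau_3-e^{-\alpha N}$, which increases with $\alpha$. The sequence $c(\alpha)$ thus has at most two sign changes and at least $N'$ nonzero terms.

Suppose that the matrix has nullity at least three. It then has a real null vector $y\ne0$ with at most $r-2$ nonzero entries. By Descartes' rule,
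$$g(\alpha)=\sum_{t\in Y}y_te^{-\alpha t}$$
has at most $r-3$ real zeros. The sequence $c(\alpha)g(\alpha)$ is therefore not identically zero and has at most $r-1$ sign changes. By the same rule, $\sum_\alpha c(\alpha)g(\alpha)e^{\alpha s}$ has at most $r-1$ real zeros. But it vanishes at all $r$ points of $X$, a contradiction. ∎

**Theorem 3.4 (Orthonormal bases).** *There are absolute constants $c>0$ and $N_0$ with the following property. Let $N\ge N_0$ and $\mathbf k\notin\mathbb Z^3$. If the range of $Z$ is one of the four subspaces of $C$ and $\kappa(Z)=1$, then*
$$\operatorname{nnz}(Z)\ge c\,\frac{n\log^2n}{\log\log n}.$$

*Proof.* By scaling and Section 2, we may assume that $ZZ^*$ equals $\Pi$ or $I-\Pi$. Off the diagonal, we then have
$$\pm\operatorname{Re}\Pi=\sum_j\Big[(\operatorname{Re}z_j)(\operatorname{Re}z_j)^\top+(\operatorname{Im}z_j)(\operatorname{Im}z_j)^\top\Big].\tag{3.5}$$

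Fix $(x_1,x_2)$, and let $w(x_1,x_2)$ count the nonzeros of $Z$ in the rows of the third component on this line. Form a graph with inputs $0,\dots,N'-1$, outputs $N',\dots,2N'-1$, and one middle vertex for each rank-one term in (3.5). Join a middle vertex to the inputs and outputs at which its vector is nonzero. This graph has at most $2w(x_1,x_2)$ edges.

Let $X$ and $Y$ be as in Lemma 3.3, and suppose that a set of $m$ vertices meets every directed path from $Y$ to $X$. Remove the corresponding rows, columns and rank-one terms from the $X\times Y$ submatrix of (3.5). What remains is zero, so the submatrix has rank at most $m$. Hence $m\ge r-2$. By Menger's theorem, there are at least $r-2$ vertex-disjoint paths from $Y$ to $X$.

Add two middle vertices joined to all inputs and outputs. They supply the missing paths, so the enlarged graph is a superconcentrator. By [15],
$$2w(x_1,x_2)+4N'\gtrsim N'\log^2N'/\log\log N'.$$
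For large $N$, the term $4N'$ can be absorbed. Different lines use different rows of $Z$, so summing over the $N^2$ lines proves the theorem. ∎

## 4. Bases that attain the bound

In this section $N=2^J$ and $p\in\{1,2\}$, and we write $V_M=V^p_M$. We first give a two-grid splitting of $V_{2M}$ and then apply it with two different sets of filters.

### 4.1. A two-grid splitting

Consider quasi-periodic sequences on $\mathbb Z$ with a multiplier $\tau$ of modulus one, and let $d$ be the forward difference. A finitely supported mask $h$ maps sequences of period $M$ to sequences of period $2M$ by
$$(hy)(x)=\sum_{X\in\mathbb Z}h(x-2X)\,y(X).$$
We call four masks $h_0,h_1,w_0,w_1$ a *commuting filter bank* if
$$dh_0=h_1d,\qquad dw_0=w_1\tag{4.1}$$
as maps, and if the square matrices $[h_0,w_0]$ and $[h_1,w_1]$ and their inverses are bounded independently of $M$ and $\tau$. The use of such commutation relations is due to Lemarié-Rieusset [10].

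For $t,\eta\in\{0,1\}^3$, let $F_{t,\eta}$ be the tensor product whose factor in direction $m$ is $h_{t_m}$ if $\eta_m=0$, and $w_{t_m}$ if $\eta_m=1$. Assign to the $\ell$th component of a field the *type*
$$t(\ell)=e_\ell\quad(p=1),\qquad t(\ell)=(1,1,1)-e_\ell\quad(p=2).$$
Each type has exactly $p$ entries equal to one. Put
$$F_\eta=\operatorname{diag}\big(F_{t(1),\eta},F_{t(2),\eta},F_{t(3),\eta}\big),\qquad F=F_{(0,0,0)}.$$
Powers of $F$ and of the masks denote compositions between successive grids.

**Lemma 4.1.** *For a fixed commuting filter bank, there is a matrix $W$ with $7pM^3$ columns such that*
$$V_{2M}=FV_M\oplus\operatorname{range}W,\qquad\|Wy\|\asymp\|y\|.$$
*It has the form $W=[F_\eta Y_\eta]_{\eta\ne0}$ with $\|Y_\eta\|\le3$. Each column is supported, modulo the period, in a cube of bounded side.*

*Proof.* Put $C_\ell^\eta=C_\ell$ if $\eta_\ell=0$, and $C_\ell^\eta=I$ otherwise. By (4.1), $C_\ell F_{t,\eta}=F_{t+e_\ell,\eta}C_\ell^\eta$ whenever $t_\ell=0$. Therefore
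$$GF_{(0,0,0),\eta}=F_\eta\begin{bmatrix}C_1^\eta\\C_2^\eta\\C_3^\eta\end{bmatrix}\quad(p=1),\qquad 
DF_\eta=F_{(1,1,1),\eta}\begin{bmatrix}C_1^\eta&C_2^\eta&C_3^\eta\end{bmatrix}\quad(p=2).\tag{4.2}$$
Taking $\eta=0$ shows that $FV_M\subset V_{2M}$.

For $\eta\ne0$, choose $\ell$ with $\eta_\ell=1$. If $p=1$, let $Y_\eta$ be the block column in (4.2). If $p=2$, let $Y_\eta$ map a pair $(y_m)_{m\ne\ell}$ to the field with these two components and with $\ell$th component $-\sum_{m\ne\ell}C_m^\eta y_m$. In both cases, (4.2) shows that $F_\eta Y_\eta$ maps into $V_{2M}$.

The matrix $Y_\eta$ has $pM^3$ columns and contains an identity of that order. Since $\|C_m^\eta\|\le2$, its singular values lie in $[1,3]$. Up to permutations, the square matrix $[F_\eta]_{\eta\in\{0,1\}^3}$ is a direct sum of tensor products of the matrices $[h_a,w_a]$. It and its inverse are thus uniformly bounded. This gives $\|Wy\|\asymp\|y\|$ and shows that the sum is direct. The dimension of the sum is $8pM^3=\dim V_{2M}$. The support property holds because the masks are fixed. ∎

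### 4.2. Nearly orthonormal bases

The first filter bank comes from linear splines and the spline wavelet of Chui and Wang [5]:
$$\begin{aligned}
h_0&=(\tfrac12,1,\tfrac12)\ \text{on }\{-1,0,1\},& h_1&=(\tfrac12,\tfrac12)\ \text{on }\{0,1\},\\
w_0&=(1,-6,10,-6,1)\ \text{on }\{-1,\dots,3\},& w_1&=dw_0 .
\end{aligned}\tag{4.3}$$
For $a=0,1$, define spaces of sequences of period $2^J$ by
$$U_a^0=\operatorname{range}h_a^J,\qquad U_a^j=\operatorname{range}(h_a^{J-j}w_a)\quad(1\le j\le J).$$
The following estimates are of a standard kind. We prove them because we need constants that are independent of $\tau$.

**Lemma 4.2.** *The masks (4.3) form a commuting filter bank. Moreover, for $a=0,1$:*

1. *$\|h_0^my\|\asymp2^{m/2}\|y\|$ and $\|h_1^my\|=2^{-m/2}\|y\|$ for all $m\ge0$.*
2. *If $v\in U_a^0+\dots+U_a^i$ and $u\in U_a^j$ with $i<j$, then $|v^*u|\lesssim2^{-(j-i)/2}\|v\|\|u\|$.*
3. *If $u_j\in U_a^j$, then $\|\sum_ju_j\|^2\asymp\sum_j\|u_j\|^2$.*

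*Proof.* The proof is in the appendix. ∎

With $F$ and $W$ built from (4.3), and with an orthonormal basis $Y_0$ of $V_1\subset\mathbb C^3$, define
$$\Psi=[\Psi_0,\dots,\Psi_J],\qquad \Psi_0=2^{J(2p-3)/2}F^JY_0,\qquad \Psi_j=2^{(J-j)(2p-3)/2}F^{J-j}W.\tag{4.4}$$
In $\Psi_j$, the matrix $W$ maps into $V_{2^j}$.

**Lemma 4.3.** *The matrix $\Psi$ is a basis of $V_N$ with $\|\Psi y\|\asymp\|y\|$ and $\operatorname{nnz}(\Psi)\lesssim n(J+1)$. For each $\delta>0$, there is also a basis with condition number at most $1+\delta$ and at most $c_\delta n(J+1)$ nonzeros, where $c_\delta$ depends only on $\delta$.*

*Proof.* Repeated use of Lemma 4.1 shows that $\Psi$ is a basis. Each diagonal block of $F$ has $p$ factors $h_1$ and $3-p$ factors $h_0$. Part 1 of Lemma 4.2 thus gives $\|\Psi_jy\|\asymp\|y\|$ for every $j$.

Let $i<j$. Each component of a vector in $\operatorname{range}\Psi_i$ lies in a tensor product of spaces $U_a^0+\dots+U_a^i$. Each component of $\Psi_jy$ is a sum of seven terms of norm $\lesssim\|y\|$, and each term lies in a tensor product with at least one factor $U_a^j$. Applying part 2 of Lemma 4.2 in that direction gives
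$$\|\Psi_i^*\Psi_j\|\lesssim2^{-|i-j|/2}.\tag{4.5}$$

By part 3, each one-dimensional space has a uniformly equivalent inner product in which the $U_a^j$ are mutually orthogonal. Tensor products of these inner products are uniformly equivalent to the Euclidean one. By the preceding description, they make the ranges of the $\Psi_j$ mutually orthogonal. Hence $\|\Psi y\|\asymp\|y\|$.

The block $\Psi_j$ has $O(8^j)$ columns, each supported in a cube of side $O(2^{J-j})$. It therefore has $O(n)$ nonzeros.

For the last assertion, we approximate the symmetric orthogonalization $\Psi\Gamma^{-1/2}$, where $\Gamma=\Psi^*\Psi$. The spectrum of $\Gamma$ lies in a fixed compact subinterval of $(0,\infty)$. Let $\Gamma_b$ retain the blocks of $\Gamma$ with $|i-j|\le b$. By (4.5), $\|\Gamma-\Gamma_b\|\lesssim2^{-b/2}$. Choose first a polynomial $f$ close to $x^{-1/2}$ on that interval, and then $b$, both depending only on $\delta$, so that
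$$\|\Psi f(\Gamma_b)-\Psi\Gamma^{-1/2}\|\le\delta/(2+\delta).$$
Then $\Psi f(\Gamma_b)$ is a basis with condition number at most $1+\delta$.

A nonzero entry of $\Gamma_b$ links two columns whose supports meet and whose levels differ by at most $b$. A column of $\Psi f(\Gamma_b)$ at level $j$ combines columns of $\Psi$ reached by at most $\deg f$ such links. Its support therefore lies in a cube of side $O_\delta(2^{J-j})$, and the previous count applies. ∎

### 4.3. Bases supported on a sparse network

Each level of $\Psi$ costs $O(n)$ nonzeros because its columns fill the grid. To lower this cost, we use a prolongation that does not spread the field. For $p=2$, it sends each coarse flux along a single fine grid line. The masks are
$$\begin{aligned}
h_0&=(1,1)\ \text{on }\{-1,0\},& h_1&=1\ \text{at }0,\\
w_0&=(1,-1)\ \text{on }\{-1,0\},& w_1&=(1,-2,1)\ \text{on }\{-2,-1,0\}.
\end{aligned}\tag{4.6}$$
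They satisfy (4.1), and $[h_0,w_0]$ is $\sqrt2$ times a unitary matrix. If $f=h_1y+w_1y'$, then
$$f(2X-1)=-2y'(X),\qquad f(2X)=y(X)+y'(X)+y'(X+1).$$
Thus $[h_1,w_1]$ has a uniformly bounded inverse, and (4.6) is a commuting filter bank. In the rest of this section, $F$ and $W$ refer to this bank.

Define the restrictions
$$(s_0f)(X)=\frac{f(2X-1)+f(2X)}2,\qquad (s_1f)(X)=f(2X)+\frac{f(2X-1)+f(2X+1)}2 .$$
Then $s_ah_a=I$ and $s_aw_a=0$. The Cauchy–Schwarz inequality gives $\|s_0\|\le2^{-1/2}$ and $\|s_1\|\le2^{1/2}$.

Let $S$ act on a component of type $t$ by the tensor product of the $s_{t_m}$, and put
$$\hat F=2^{-(3-p)/2}F,\qquad \hat S=2^{(3-p)/2}S.$$
The map $\hat F$ is an isometry, and it multiplies the number of nonzeros of a vector by $2^{3-p}$. Furthermore,
$$\hat S\hat F=I,\qquad \hat SW=0,\qquad\|\hat S\|\le2^{p/2}.\tag{4.7}$$
Each use of $\hat F$ thus divides the density of nonzeros by $2^p$, while the squared norm of its left inverse $\hat S$ is at most $2^p$. This is the balance that (3.2) requires.

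**Theorem 4.4 (The optimal trade-off).** *Let $N\ge4$ be a power of two, let $\mathbf k\notin\mathbb Z^3$, and let $V$ be one of the four subspaces of $C$. For $\delta>0$ and $K\ge1+\delta$,*
$$c\Big(n+\frac{n\log n}{K^2}\Big)\le\min\{\operatorname{nnz}(Z):\ Z\text{ is a basis of }V,\ \kappa(Z)\le K\}\le c_\delta\Big(n+\frac{n\log n}{K^2}\Big).$$
*Here $c>0$ is absolute, and $c_\delta$ depends only on $\delta$.*

*Proof.* The lower bound follows from Theorem 3.2 and $\operatorname{nnz}(Z)\ge\dim V\ge n$.

For the upper bound, take $V=V_N^p$ and an integer $0\le r\le J$. Let $\Psi$ be the spline basis (4.4) of the coarse space $V_{N/2^r}$. Define
$$Z=\big[\beta_0W,\ \beta_1\hat FW,\ \dots,\ \beta_{r-1}\hat F^{r-1}W,\ \hat F^r\Psi\big],\qquad\beta_i=2^{-p(r-i)/4},\tag{4.8}$$
where $W$ in block $i$ maps into $V_{N/2^i}$. By Lemma 4.1, $Z$ is a basis of $V_N$.

Since $\hat F$ is an isometry, the Cauchy–Schwarz inequality gives
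$$\|Z\|^2\lesssim1+\sum_{i<r}\beta_i^2\lesssim1.$$
To bound the smallest singular value, let $z=Zy$, where $y$ has blocks $y_0,\dots,y_r$. By (4.7),
$$\hat S^rz=\Psi y_r,\qquad (I-\hat F\hat S)\hat S^iz=\beta_iWy_i\quad(i<r).$$
Lemmas 4.1 and 4.3 then give
$$\|y_r\|\lesssim2^{pr/2}\|z\|,\qquad\|y_i\|\lesssim\beta_i^{-1}2^{pi/2}\|z\|=\beta_i2^{pr/2}\|z\|.$$
Summing the squares yields $\|y\|\lesssim2^{pr/2}\|z\|$. Hence $\kappa(Z)\le K_02^{pr/2}$ for an absolute constant $K_0$.

Block $i<r$ has $O(n/8^i)$ columns with $O(2^{(3-p)i})$ nonzeros each. The last block has $O(2^{(3-p)r}(J+1)n/8^r)$ nonzeros. Therefore
$$\operatorname{nnz}(Z)\lesssim n\sum_{i<r}2^{-pi}+n(J+1)2^{-pr}\lesssim n+n(J+1)2^{-pr}.\tag{4.9}$$

If $K\ge K_0$, choose the largest $r\le J$ with $K_02^{pr/2}\le K$. If $r<J$, then $2^{-pr}<4K_0^2/K^2$, and (4.9) is the required bound. If $r=J$, then (4.9) is $O(n)$. For $1+\delta\le K<K_0$, use the second basis of Lemma 4.3. ∎

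## 5. Computational considerations

### 5.1. The null space free eigenvalue problem in a general basis

Assume that $\mathcal M$ is Hermitian positive definite. This is equivalent to the assumption in [4] that $\mu_d\succ0$, $\xi_d^*=\zeta_d$ and $\varepsilon_d-\xi_d\mu_d^{-1}\zeta_d\succ0$. Let $\mathcal Z\in\mathbb C^{6n\times4n}$ be any basis of
$$\operatorname{range}\mathcal C=\operatorname{range}C^*\times\operatorname{range}C.$$
It may depend on the medium and may mix the two fields.

An eigenvector of (1.1) with $\omega\ne0$ has the form $x=\mathcal M^{-1}\mathcal Zy$, and the equation becomes $\mathcal Cx=\omega\mathcal Zy$. Let $\mathcal C^\dagger$ be the pseudoinverse. Both sides lie in $\operatorname{range}\mathcal C$, on which $\mathcal Z^*\mathcal C^\dagger$ is injective. Since $\mathcal Z^*\mathcal C^\dagger\mathcal C=\mathcal Z^*$, the equation is equivalent to
$$By=\omega^{-1}Ay,\qquad A=\mathcal Z^*\mathcal M^{-1}\mathcal Z,\qquad B=\mathcal Z^*\mathcal C^\dagger\mathcal Z.\tag{5.1}$$
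Here $A$ is positive definite, and $B$ is Hermitian and nonsingular. The choice $\mathcal Z=\operatorname{diag}(Q_r,P_r)$ gives the pencil of [4], up to the order and signs of the blocks. Each Lanczos step for (5.1) needs a product with $B$ and a solve with $A$.

**Theorem 5.1.** *Let $N\ge4$, $\mathbf k\notin\mathbb Z^3$ and $\mathcal M\succ0$. Every reduction (5.1) satisfies*
$$\operatorname{nnz}(\mathcal Z)\,\kappa(A)\ge\frac{n(\lfloor\log_2N\rfloor-1)}{17\,\kappa(\mathcal M)}.$$
*If $N$ is a power of two, there is a basis $\mathcal Z$, independent of $\mathcal M$, with*
$$\operatorname{nnz}(\mathcal Z)\lesssim n,\qquad\kappa(A)\lesssim\kappa(\mathcal M)\log n.$$
*For this basis, a product with $B$ takes $O(n)$ operations. So does a product with $A$, provided that $\mathcal M^{-1}$ has $O(n)$ nonzeros.*

*Proof.* Rayleigh quotients give
$$\kappa(\mathcal Z)^2/\kappa(\mathcal M)\le\kappa(A)\le\kappa(\mathcal M)\kappa(\mathcal Z)^2.\tag{5.2}$$
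Let $Z$ consist of the first $3n$ rows of $\mathcal Z$. Its range is $\operatorname{range}C^*$. On that space, $ZZ^*$ is a compression of the restriction of $\mathcal Z\mathcal Z^*$ to $\operatorname{range}\mathcal C$. Hence $\kappa(Z)\le\kappa(\mathcal Z)$, and Theorem 3.2 gives the lower bound.

For the upper bound, take a basis $Z$ of $\operatorname{range}C$ from Theorem 4.4 with $K=\sqrt{\log_2n}$, and put $\mathcal Z=\operatorname{diag}(\mathcal JZ,Z)$. The two blocks have the same singular values, so (5.2) gives the bound on $\kappa(A)$. The cost of a product with $A$ follows from its definition.

Finally, $By=\mathcal Z^*v$ for *any* solution of $\mathcal Cv=\mathcal Zy$. Some $k_\ell$ is not an integer; say it is $k_3$. For $b\in\ker D$, the field
$$e=(C_3^{-1}b_2,\ -C_3^{-1}b_1,\ 0)$$
solves $Ce=b$. The matrix $C_3$ is a direct sum of nonsingular cyclic bidiagonal matrices, so computing $e$ takes $O(n)$ operations. Systems with $C^*$ are solved in the same way. ∎

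### 5.2. Remarks and summary

For the chiral and pseudochiral media of [4], $\mathcal M^{-1}$ has $O(n)$ nonzeros. With the basis of Theorem 5.1, the standard conjugate gradient estimate gives
$$O\big(n\sqrt{\log n}\,\sqrt{\kappa(\mathcal M)}\,\log(2/\epsilon)\big)$$
operations for an inner solve with relative error $\epsilon$ in the $A$-norm. The same estimate for the SVD basis has $\log n$ in place of $\sqrt{\log n}$.

The lower bounds concern the entries of a basis. They do not exclude fast products with a basis in factored form. The FFT is one example. Another is the usual pyramid algorithm, which applies the wavelet basis (4.4) in $O(n)$ operations.

Theorem 3.2 also limits factored sparse approximate inverses of the Laplacian. For nonsingular $Y$, the matrix $GY$ is a basis of $\ker C$ with at most $6\operatorname{nnz}(Y)$ nonzeros. Hence
$$\operatorname{nnz}(Y)\,\kappa(Y^*\Delta Y)\ge\frac n{102}\big(\lfloor\log_2N\rfloor-1\big).$$

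Table 1 collects the results. They are asymptotic. The constants have not been optimized, and no timings at practical grid sizes are claimed.

| Allowed condition number $K$ | Fewest nonzeros in a basis | Theorem |
|---|---|---|
| $K=1$ | $\Omega(n\log^2n/\log\log n)$ | 3.4 |
| fixed $K>1$ | $\Theta(n\log n)$ | 4.4 |
| $2\le K\le\sqrt{\log n}$ | $\Theta(n\log n/K^2)$ | 4.4 |
| $K\ge\sqrt{\log n}$ | $\Theta(n)$ | 4.4 |

*Table 1. Bases of the four subspaces of $C$, for $n=N^3$ with $N$ a power of two and $\mathbf k\notin\mathbb Z^3$.*

## 6. Conclusions

On dyadic cubic grids with $\mathbf k\notin\mathbb Z^3$, we have determined the order of the sparsest null space free basis for every condition number bounded away from one. Conditioning that is independent of the mesh, as the SVD of [4] provides, requires $\Theta(n\log n)$ entries. A basis of linear size can have condition number of order $\sqrt{\log n}$, and no smaller order is possible. Exact orthonormality costs strictly more than any fixed approximation to it, so an entry-by-entry product with an orthonormal basis cannot match the FFT asymptotically. For orthonormal bases we have only a lower bound, and the true order remains open.

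## Appendix

**Proof of Lemma 4.2.**

(a) *The filter bank.* The map $h_0$ is linear interpolation. Thus $dh_0y$ equals $(dy)(X)/2$ at both $2X$ and $2X+1$, which proves (4.1).

Write $\widehat h(\theta)=\sum_xh(x)e^{-\imath x\theta}$. In plane wave bases, $[h_a,w_a]$ is a direct sum of matrices $2^{-1/2}R_a(\theta)$, where
$$R_a(\theta)=\begin{bmatrix}\widehat h_a(\theta)&\widehat w_a(\theta)\\ \widehat h_a(\theta+\pi)&\widehat w_a(\theta+\pi)\end{bmatrix}.$$
We have $\widehat h_0=1+\cos\theta$ and $\widehat w_0=4e^{-\imath\theta}(1-\cos\theta)(2-\cos\theta)$. Hence
$$\det R_0=-16e^{-\imath\theta}(1+2\cos^2\theta).$$
By (4.1), $(e^{2\imath\theta}-1)\widehat h_1=(e^{\imath\theta}-1)\widehat h_0$ and $\widehat w_1=(e^{\imath\theta}-1)\widehat w_0$. These give $\det R_1=-\det R_0$ when $e^{2\imath\theta}\ne1$, and then for all $\theta$ by continuity. Both matrices and their inverses are therefore uniformly bounded.

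(b) *Associated functions.* For $a=0$, identify a sequence $y$ of period $2^j$ with its piecewise linear interpolant on the mesh $2^{-j}\mathbb Z$. For $a=1$, identify it with the step function equal to $2^jy(x)$ on $(2^{-j}x,2^{-j}(x+1))$. Then $h_a$ leaves the function unchanged, and $d$ becomes differentiation. In particular, $U_1^j$ consists of the derivatives of the functions in $U_0^j$, for $j\ge1$.

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_0$ denote the inner product and norm of $L^2(0,1)$. The function associated with $y$ has norm $\asymp2^{-j/2}\|y\|$ for $a=0$, and norm $2^{j/2}\|y\|$ for $a=1$. This proves part 1. It also gives $\|v'\|_0\lesssim2^i\|v\|_0$ for continuous piecewise linear $v$ on the mesh $2^{-i}\mathbb Z$. Since $w_0$ and $w_1$ are bounded above and below by (a),
$$\|u'\|_0\asymp2^j\|u\|_0\qquad(u\in U_0^j,\ j\ge1).\tag{A.1}$$

(c) *The case $a=0$.* The inner products of the coarse hat function at $0$ with the fine hat functions at $-2,\dots,2$ are proportional to $(1,6,10,6,1)$. Every even translate of this sequence is orthogonal to the mask $w_0$. The spaces $U_0^j$ are therefore mutually orthogonal in $L^2(0,1)$, which gives part 3.

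For $v$ and $u$ as in part 2, the trapezoidal rule on the finest mesh gives
$$2^{-J}v^*u=\langle v,u\rangle+\tfrac16 4^{-J}\langle v',u'\rangle .$$
The first term vanishes. The modulus of the second is
$$\lesssim2^{i+j-2J}\|v\|_0\|u\|_0\le2^{i-j}\|v\|_0\|u\|_0.$$
This proves part 2.

(d) *The case $a=1$.* Let $g$ be a step function with values $g_x$ on the mesh $2^{-i}\mathbb Z$, and let $u\in U_0^j$ with $j>i$. The nodes of the coarser mesh are also nodes of the finer one. By the Cauchy–Schwarz inequality and (A.1),
$$|\langle g,u'\rangle|=\Big|\sum_{x=0}^{2^i-1}\bar g_x\big(u(2^{-i}(x+1))-u(2^{-i}x)\big)\Big|\lesssim2^{(i+j)/2}\|g\|_0\|u\|_0\lesssim2^{-(j-i)/2}\|g\|_0\|u'\|_0 .$$
This is part 2. Summing the cross terms gives the upper estimate in part 3.

For the lower estimate, write $f=f_0+u'$, where $f_0\in U_1^0$ is constant on $(0,1)$ and $u=\sum_{j\ge1}u_j$ with $u_j\in U_0^j$. Let $I_l$ be nodal interpolation on $2^{-l}\mathbb Z$, and put $v_l=I_lu-I_{l-1}u$ for $1\le l\le J$. The derivative $v_l'$ is the difference of the cell averages of $f$ on two successive meshes. These differences are mutually orthogonal, so
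$$\sum_l\|v_l'\|_0^2\le\|f\|_0^2.$$
Since $v_l$ vanishes at the nodes of level $l-1$, we also have $\|v_l\|_0\le2^{-l}\|v_l'\|_0$.

By (c), $u_j$ is the orthogonal projection onto $U_0^j$ of $u-I_{j-1}u=\sum_{l\ge j}v_l$. Thus (A.1) gives
$$\|u_j'\|_0\lesssim\sum_{l\ge j}2^{j-l}\|v_l'\|_0 .$$
Young's convolution inequality yields $\sum_j\|u_j'\|_0^2\lesssim\|f\|_0^2$. Finally, the upper estimate gives $\|f_0\|_0\le\|f\|_0+\|u'\|_0\lesssim\|f\|_0$. ∎
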